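# Total Jensen centroids: Influence, breakdown points and tight bias on histograms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nielsen and Nock rescaled the skew Jensen divergences by a conformal factor and asked whether the resulting total Jensen centroids are always robust. We show how much robustness this factor can provide, for exact minimizers, a skew in $(0,1)$ and $C^2$ generators with positive definite Hessian. The influence of an outlier on a single inlier is bounded for every generator in dimension one, and in no other dimension. Among superlinear doubling generators on $\mathbb R^d$, $d\ge2$, we characterize those with bounded influence and those with positive breakdown point. For a quadratic generator of condition number $\kappa$, the breakdown point is exactly $1/(1+\sqrt{7+\kappa+1/\kappa})$. For the Shannon generator on positive measures it is zero, and the centroid need not be unique. Finally, on histograms with a large number $d$ of bins, outliers of weight $\epsilon\le1/2$ can move the total Jensen-Shannon centroid of an inlier by $\Theta(\min\{1,\epsilon^{1/2}d^{1/4},\epsilon d\})$ in $\ell_1$ distance, and no further. The ordinary Jensen-Shannon centroid moves by $O(\epsilon)$, so in this setting the conformal factor destroys robustness.

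## I. Introduction: Robustness from a conformal factor

### A. Total Jensen divergences and their centroids

A Jensen divergence measures how far a chord lies above the graph of a convex function. Let $\mathcal X\subseteq\mathbb R^d$ be open and convex. A *generator* is a $C^2$ function $F$ on $\mathcal X$ with positive definite Hessian. Fix $\alpha\in(0,1)$, put $\beta=1-\alpha$, and write $|\cdot|$ for the Euclidean norm. The *skew Jensen divergence* [2] is

$$J(y:x)=\frac{\alpha F(y)+\beta F(x)-F(\alpha y+\beta x)}{\alpha\beta}.$$

Nielsen and Nock [1] measure the gap perpendicularly to the chord. With $\hat x=(x,F(x))$, their *total Jensen divergence* is

$$\mathrm{tJ}(y:x)=\rho(y,x)J(y:x),\qquad \rho(y,x)=\frac{|y-x|}{R(y,x)},\qquad R(y,x)=|\hat y-\hat x|.$$

We set $\rho(x,x)=1$. A *data set* is a finitely supported probability measure $P=\sum_i w_i\delta_{p_i}$. A *centroid* of $P$ is a global minimizer of

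$$L_P(x)=\sum_i w_i\,\mathrm{tJ}(p_i:x).$$

The Shannon generator $\sum_i(x_i\log x_i-x_i)$ extends continuously to the boundary. For it, we minimize over the closed orthant or, in Section IV, over the closed simplex.

### B. Three measures of robustness

We use the classical measures [3], [4] for the contaminated data $(1-\epsilon)P+\epsilon Y$, where $Y$ is another data set.

- **Influence.** As in [1], take one inlier $p$ and one outlier $y$. Let $\mathrm{IF}(y;p)=\limsup_{\epsilon\to0}\sup_{\bar x}|\bar x-p|/\epsilon$, where $\bar x$ ranges over the centroids of $(1-\epsilon)\delta_p+\epsilon\delta_y$. The influence is *bounded* if $\sup_y\mathrm{IF}(y;p)<\infty$ for every $p\in\mathcal X$.

- **Breakdown point.** A weight $\epsilon$ is *safe* for $P$ if there is a compact subset of the domain such that, for every $Y$, centroids exist and all lie in that subset. The breakdown point $\epsilon^*(P)$ is the infimum of the unsafe weights.

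- **Maximum bias.** This is the largest displacement of the centroid at a given $\epsilon$. We use it on the simplex, where escape to infinity is impossible.

### C. Earlier work

The hope for robustness comes from the total Bregman divergences of Vemuri, Liu, Amari and Nielsen [5], whose left-sided centroids resist outliers. Nock, Nielsen and Amari [6] extended this to a class of conformal divergences, and observed that right-sided centroids have only a weaker property. Influence functions of total Bregman means and medians of matrices are computed in [7], [8]. In all these works the conformal factor depends on one argument only.

Total Jensen divergences have been applied to radar detection [9]. The closest work to ours is [1] itself. It computes the influence function of ordinary univariate Jensen centroids and closes with two open problems. The first asks whether (total) Jensen centroids are unique. The second asks whether total Jensen centroids always have bounded influence. We know of no earlier answer to the second problem, nor of any bound on the breakdown point or maximum bias of these centroids.

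### D. Outline of the paper

Section II settles the second problem. Section III studies breakdown points, and answers the first problem negatively for total centroids. Section IV gives the tight bias on histograms, and Section V concludes. The longer proofs are in the appendices. Table I collects the main examples.

| Generator | Domain | Influence | Breakdown point |
|---|---|---|---|
| $\frac12\lvert x\rvert^2$ | $\mathbb R^d$ | bounded | $1/4$ |
| $\frac12x^\top Qx$, condition number $\kappa$ | $\mathbb R^d$ | bounded | $1/(1+\sqrt{7+\kappa+1/\kappa})$ |
| Shannon | orthant | bounded | $0$ |
| $\lvert x\rvert^2+x_1^4$ | $\mathbb R^d$, $d\ge2$ | unbounded | $0$ |
| Gaussian log-normalizer | half-plane | unbounded | $0$ |

*Table I. Robustness of total Jensen centroids, for every $\alpha\in(0,1)$ and every data set.*

Below, $c$ and $C$ denote positive constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$.

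## II. Influence: One dimension versus several

### A. Chord estimates

Let $N(x)=\sqrt{1+|\nabla F(x)|^2}$.

**Lemma 1.**

(a) $J(y:x)\le N(x)R(y,x)/\beta$, and so $\mathrm{tJ}(y:x)\le N(x)|y-x|/\beta$.

(b) For $y\ne x$,
$$|\rho(y,x)-\rho(y,x')|\le \frac{2R(x,x')}{R(y,x)},\qquad |\nabla_x\rho(y,x)|\le \frac{N(x)}{R(y,x)}.$$

(c) For $p\in\mathcal X$, the function $\mathrm{tJ}(p:\cdot)$ is bounded away from zero outside each neighborhood of $p$. For the Shannon generator, it tends to infinity with $|x|$.

*Proof.* (a) Bounding $F(\alpha y+\beta x)$ below by the tangent plane at $x$ gives $\beta J\le\langle\hat y-\hat x,(-\nabla F(x),1)\rangle\le RN$.

(b) The factor $\rho$ is the length of the horizontal part of the unit vector $(\hat y-\hat x)/R$. The map $w\mapsto w/|w|$ has derivative of norm at most $1/|w|$, and it satisfies $\big|w/|w|-w'/|w'|\big|\le2|w-w'|/|w|$. The case $x'=y$ is trivial.

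(c) Write $x=p+ru$ with $|u|=1$, and let $s(t)=(F(p+tu)-F(p))/t$. The gap between the chord and the graph is $\Gamma(t)=t(s(r)-s(t))$. It is concave on $[0,r]$ and vanishes at both ends. Since $\alpha\beta J(p:x)=\Gamma(\beta r)$, concavity gives

$$\max\Gamma\le J(p:x)\le \frac{2\,\Gamma(r/2)}{\alpha\beta}.\tag{1}$$

Hence, for $0<t<r$,

$$\mathrm{tJ}(p:x)\ge t\,\frac{s(r)-s(t)}{\sqrt{1+s(r)^2}}\ge t\,\frac{s(r)-s(t)}{1+|s(t)|+s(r)-s(t)}.$$

Fix a small $t$. For $r\ge2t$ we have $s(r)-s(t)\ge s(2t)-s(t)$, which has a positive minimum over $u$. This proves the first claim. For the Shannon generator, fix any $t$. Then $s(t)$ stays bounded while $s(r)\to\infty$ uniformly in $u$, so $\liminf_{|x|\to\infty}\mathrm{tJ}(p:x)\ge t$. ∎

### B. The score of an outlier

Define the *score* $g(y,x)=\nabla_x\mathrm{tJ}(y:x)$. It vanishes at $y=x$, because $0\le\mathrm{tJ}\le J$. The function $\mathrm{tJ}(p:\cdot)$ need not be twice differentiable at $p$, so we relate score and influence directly.

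**Lemma 2.** $\mathrm{IF}(y;p)\asymp|g(y,p)|$, with constants independent of $y$.

*Proof.* By Lemma 1(c), centroids exist for small $\epsilon$ and tend to $p$. Near $p$ we have $a|z|^2\le\mathrm{tJ}(p:p+z)\le A|z|^2$, with $a,A>0$ independent of $y$. Put $g=g(y,p)$. The change in loss from $p$ to $p+z$ is at least

$$(1-\epsilon)a|z|^2-\epsilon(|g|+o(1))|z|.$$

At $z=-\epsilon g/(2A)$, the change is at most $-\epsilon^2|g|^2/(4A)+o(\epsilon^2)$. A centroid does at least as well as this point and as $p$. Therefore $|g|/(4A)\le\mathrm{IF}(y;p)\le|g|/a$. ∎

Let $m=\alpha y+\beta x$. Then $\nabla_xJ=(\nabla F(x)-\nabla F(m))/\alpha$, and Lemma 1 gives $J|\nabla_x\rho|\le N(x)^2/\beta$. It follows that

$$\Big|\,g(y,x)+\frac{\rho(y,x)}{\alpha}\nabla F(m)\Big|\le\frac{N(x)^2}{\alpha\beta}.\tag{2}$$

So the question is whether $\rho$ tames $\nabla F(m)$. The factor $\rho$ sees only the slope along the chord, and it can miss the other components of the gradient.

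**Theorem 1.**

(i) If $d=1$, every generator has bounded influence.

(ii) In every dimension, $\mathrm{IF}(y;p)=O(1+|y|)$ for fixed $p$.

(iii) This rate is attained for $d=2$ by the log-normalizer of the univariate Gaussian family.

(iv) If the influence is unbounded, then $\epsilon^*(P)=0$ for every data set $P$.

*Proof.* (i) Write $y=x+ru$ with $|u|=1$. By convexity,

$$-N(x)\le\langle\nabla F(m),u\rangle\le\frac{F(y)-F(m)}{\beta r}\le\frac{|F(y)-F(x)|+r|\nabla F(x)|}{\beta r}\le\frac{N(x)}{\beta\rho(y,x)}.$$

Thus $\rho\,|\langle\nabla F(m),u\rangle|\le N(x)/\beta$. When $d=1$ there is no other component, and (2) and Lemma 2 apply.

(ii) Let the closed ball of radius $r_0$ about $x$ lie in $\mathcal X$. For every unit vector $v$,

$$\beta r_0\langle\nabla F(m),v\rangle\le F(m+\beta r_0v)-F(m)\le\alpha\beta J(y:x)+\beta\big(F(x+r_0v)-F(x)\big).$$

Multiply by $\rho$ and use Lemma 1(a), (2) and Lemma 2.

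(iii) Take $F(\theta)=\theta_1^2/(4\theta_2)-\frac12\log\theta_2$ on $\theta_2>0$. Its Jensen divergence is a multiple of the skew Bhattacharyya distance [2]. The Gaussian of mean $\mu$ and variance $1$ has parameter $y=(\mu,\frac12)$. Fix $p$ and let $\mu\to\infty$. Then $F(y)\sim\mu^2/2$, so $\rho(y,p)\sim2/\mu$. Also,

$$|\partial_2F(m)|=\frac{m_1^2}{4m_2^2}+\frac1{2m_2}\asymp\mu^2.$$

By (2), Lemma 2 and (ii), $\mathrm{IF}(y;p)\asymp\mu\asymp|y|$.

(iv) Suppose $\sup_y|g(y,p)|=\infty$. Let $K\subset\mathcal X$ be compact, and enlarge it to contain a ball of radius $r_0$ about $p$. For small $\eta>0$, the compact set $K'=K\cup\big(p+(1+\eta)(K-p)\big)$ lies in $\mathcal X$.

By Lemma 1(a) and (b), replacing $\rho(y,x)$ by $\rho(y,p)$ changes $\mathrm{tJ}(y:x)$ by $O(1)$, uniformly in $y$ and in $x\in K'$. So there are constants $a_y$ with

$$\mathrm{tJ}(y:x)=a_y-\phi_y(x)+O(1),\qquad\phi_y(x)=\frac{\rho(y,p)}{\alpha\beta}F(\alpha y+\beta x).$$

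The function $\phi_y$ is convex, and $|\nabla\phi_y(p)|$ is unbounded by (2). Let $x'$ maximize $\phi_y$ on $K$, and put $x''=p+(1+\eta)(x'-p)$. Then

$$\phi_y(x'')-\phi_y(x')\ge\eta\big(\phi_y(x')-\phi_y(p)\big)\ge\eta r_0|\nabla\phi_y(p)|.$$

Since $L_P$ is bounded on $K'$, for any $\epsilon>0$ some outlier $y$ makes $x''$ strictly better than every point of $K$. ∎

## III. Breakdown points: Which generators are robust?

### A. A characterization for doubling generators

Let $\mathcal X=\mathbb R^d$, and suppose that $F$ is *superlinear*, meaning $F(x)/|x|\to\infty$. Translating the argument and adding a constant, we normalize $F(0)=0=\min F$. We call $F$ *doubling* if $F(2x)\le DF(x)$ for some $D$ and all $x$. Consider two further conditions:

- **(R), roundness:** $F(x)\le C_0F(x')$ for some $C_0$, whenever $|x|=|x'|$.
- **(G), growth:** $\liminf_{|x|\to\infty}F(2x)/F(x)>2$.

Doubling and (G) are analogues of the conditions $\Delta_2$ and $\nabla_2$ from the theory of Orlicz spaces [10].

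**Theorem 2.** Let $d\ge2$, let $F$ be a normalized superlinear doubling generator on $\mathbb R^d$, and let $P$ be a data set. The influence is bounded if and only if (R) holds. The breakdown point $\epsilon^*(P)$ is positive if and only if both (R) and (G) hold.

**Corollary 1.** For a polynomial generator on $\mathbb R^d$, $d\ge2$, the following are equivalent: the influence is bounded; the breakdown point is positive; the top-degree homogeneous part is positive away from the origin.

Both are proved in Appendix A. For instance, $|x|^2+|x|^4$ is robust and $|x|^2+x_1^4$ is not. Together with Theorem 1, this shows that bounded influence holds for all generators exactly when $d=1$.

### B. Squared Mahalanobis generators: The exact value

The following observation will be used twice.

**Lemma 3.** Suppose that outliers $y_\tau$ and constants $a_\tau$ satisfy $\mathrm{tJ}(y_\tau:x)-a_\tau\to-\langle v,x\rangle$ as $\tau\to\infty$, uniformly on bounded sets. If $(1-\epsilon)L_P(x)-\epsilon\langle v,x\rangle$ is unbounded below, then for any bounded set $K$ and all large $\tau$, no centroid of $(1-\epsilon)P+\epsilon\delta_{y_\tau}$ lies in $K$.

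*Proof.* Choose a point at which the limit function is strictly below its infimum on $K$. For large $\tau$, this point has smaller loss than every point of $K$. ∎

**Theorem 3.** Let $F(x)=\frac12x^\top Qx$ on $\mathbb R^d$, where $Q\succ0$ has condition number $\kappa$. For every data set $P$,

$$\epsilon^*(P)=\frac1{1+\sqrt{7+\kappa+1/\kappa}}.$$

The proof is in Appendix B.

**Remark 1.** The ordinary Jensen centroid of a quadratic generator is the mean, whose breakdown point is zero. Here the conformal factor does help. However, it never achieves more than $1/4$, and the value decays like $\kappa^{-1/2}$.

### C. The Shannon generator: Bounded influence, zero breakdown point

The ordinary Jensen-Shannon centroid of positive numbers has unbounded influence [1]. The conformal factor repairs this only infinitesimally.

**Theorem 4.** Let $F$ be the Shannon generator on the orthant of $\mathbb R^d$, $d\ge1$. Centroids of positive data exist, and the influence is bounded. Nevertheless, for every such data set $P$ and every $\epsilon\in(0,1)$, the centroids of $(1-\epsilon)P+\epsilon\delta_{\tau\mathbf 1}$ tend to infinity with $\tau$. In particular, $\epsilon^*(P)=0$.

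*Proof.* Existence follows from Lemma 1(c). Fix a positive $x$. Since $m\ge\beta x$ coordinatewise, $|\nabla F(m)|=O(\log(2+|y|))$. Also $\rho(y,x)=O(1/\log(2+|y|))$. By (2) and Lemma 2, the influence is bounded.

Now let $y=\tau\mathbf 1$, and let $x$ range over a bounded subset of the closed orthant. We have $J(y:0)=d\tau\log(1/\alpha)/\beta$, and

$$J(y:x)=J(y:0)-\frac{\log\tau}{\alpha}\langle\mathbf 1,x\rangle+O(1),\qquad\rho(y,x)=\frac{1+o(1)}{\sqrt d\log\tau}.$$

Lemma 1(b) gives $\rho(y,x)-\rho(y,0)=O(1/(\tau\log\tau))$. Hence, uniformly,

$$\mathrm{tJ}(y:x)-\mathrm{tJ}(y:0)\to-\frac{\langle\mathbf 1,x\rangle}{\alpha\sqrt d}.$$

For a fixed inlier $p$ and $\xi\to\infty$, we have $J(p:\xi\mathbf 1)=O(\xi)$ and $\rho(p,\xi\mathbf 1)=O(1/\log\xi)$. So $L_P(\xi\mathbf 1)=o(\xi)$, and Lemma 3 applies for every $\epsilon$. ∎

An ordinary skew Jensen centroid for this generator is unique, since $J(p:\cdot)$ is strictly convex. The total centroid loses this property.

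**Corollary 2.** For the Shannon generator with $d=1$ and every sufficiently small $\epsilon>0$, there is $y>1$ such that $(1-\epsilon)\delta_1+\epsilon\delta_y$ has at least two centroids in $[0,\infty)$.

*Proof.* Choose $x_0>1$ with $g(1,x_0)\ne0$. The score $g(y,x_0)$ is bounded in $y$. So for small $\epsilon$, the point $x_0$ is not a stationary point of the loss for any $y$.

Suppose that the centroid $\bar x(y)$ were unique for all $y\ge1$. The loss is jointly continuous, and by Lemma 1(c) its minimizers are locally bounded in $y$. Hence $\bar x$ would be continuous. But $\bar x(1)=1$ and $\bar x(y)\to\infty$, so $\bar x$ would take the value $x_0$. ∎

## IV. Histograms: When the conformal factor does harm

We now take $\alpha=\frac12$ and work on the closed simplex of probability vectors with $d$ bins. Let $H$ be the entropy in nats. Up to a factor of $4$, the divergences $J$ and $\mathrm{tJ}$ become

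$$\mathrm{JS}(p,x)=H\Big(\frac{p+x}2\Big)-\frac{H(p)+H(x)}2,\qquad\mathrm{tJS}(p,x)=\frac{|p-x|}{R(p,x)}\,\mathrm{JS}(p,x),$$

with $R(p,x)^2=|p-x|^2+(H(p)-H(x))^2$. Centroids exist by compactness.

We use two known facts. First, $\sqrt{\mathrm{JS}}$ is a metric bounded by $\sqrt{\log2}<1$ [11]. Consequently,

$$\mathrm{JS}(y,p)-\mathrm{JS}(y,x)\le2\sqrt{\mathrm{JS}(p,x)}.\tag{3}$$

Second, $\mathrm{JS}$ is comparable to the triangular discrimination [12]. Let $\psi(a)=(1+a)\log(1+a)+(1-a)\log(1-a)$. Then $a^2\le\psi(a)\le2a^2$ on $[-1,1]$, and $\mathrm{JS}=\sum_i\frac{p_i+x_i}4\psi\big(\frac{x_i-p_i}{x_i+p_i}\big)$. Omitting bins with $p_i=x_i=0$, this gives

$$\frac{h^2}8\le\mathrm{JS}(p,x)\le\frac{h^2}2,\qquad\text{where } h^2=\sum_i\frac{(x_i-p_i)^2}{\max(p_i,x_i)}.\tag{4}$$

The definition of $h$ and the Cauchy-Schwarz inequality also give

$$h^2\le\|x-p\|_1\le\sqrt2\,h.\tag{5}$$

### A. A centroid far from all the data

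Moving between two diffuse histograms of different entropies is cheap, because their Euclidean distance is small. A concentrated outlier can exploit this.

**Theorem 5.** Fix $0<2\gamma<\omega<1$, and let $\epsilon=d^{-\gamma}$ and $n=\lceil d^\omega\rceil$. Let $y$ be the point mass on bin $1$, and let $p$ be uniform on $n$ other bins. As $d\to\infty$, every total Jensen-Shannon centroid $\bar x$ of $(1-\epsilon)\delta_p+\epsilon\delta_y$ satisfies

$$\|\bar x-p\|_1\to2\qquad\text{and}\qquad\|\bar x-y\|_1\to2.$$

*Proof.* For the uniform histogram $u$,

$$\mathrm{tJS}(p,u)\le\frac{n^{-1/2}}{\log(d/n)}=o\Big(\frac\epsilon{\log d}\Big),\qquad\mathrm{tJS}(y,u)\le\frac{\log2}{\log d}.$$

So the loss of $\bar x$ is at most $(1+o(1))\,\epsilon\log2/\log d$.

Put $a=\bar x_1$. By (4), $\mathrm{JS}(p,\bar x)\ge a/8$, and $\rho(p,\bar x)\ge a/(2+\log d)$. Hence $a^2=O(\epsilon)$ and $a\to0$.

The value $\mathrm{JS}(y,\bar x)$ depends only on $a$, and it tends to $\log2$. Since $\rho(y,\bar x)\ge(1-a)/(2+H(\bar x))$, the bound on the loss forces $H(\bar x)\ge(1-o(1))\log d$.

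Let $\pi$ be the mass that $\bar x$ puts on the support of $p$. Then $H(\bar x)\le\log2+\pi\log n+(1-\pi)\log d$, so $\pi\to0$. Finally, $\|\bar x-p\|_1\ge2(1-\pi)$ and $\|\bar x-y\|_1=2(1-a)$. ∎

### B. The tight maximum bias

Let $b_d(\epsilon)$ be the supremum of $\|\bar x-p\|_1$ over all histograms $p$, all data sets $Y$, and all total Jensen-Shannon centroids $\bar x$ of $(1-\epsilon)\delta_p+\epsilon Y$.

**Theorem 6.** There are universal constants $c,C,d_0$ such that, for $d\ge d_0$ and $0<\epsilon\le\frac12$,

$$c\min\{1,\ \epsilon^{1/2}d^{1/4},\ \epsilon d\}\le b_d(\epsilon)\le C\min\{1,\ \epsilon^{1/2}d^{1/4},\ \epsilon d\}.$$

The maximum bias of the ordinary Jensen-Shannon centroid is at most $16\epsilon$, for every $d$ and every $\epsilon\le\frac12$.

The proof is in Appendix C.

**Remark 2.** The bias is linear in $\epsilon$, with slope of order $d$, up to $\epsilon=d^{-3/2}$. It then grows like a square root, and reaches a constant at $\epsilon\asymp d^{-1/2}$. The lower bound uses a single outlier and histograms of full support.

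## V. Conclusion

The conformal factor bounds the influence of an outlier on the line, but not in higher dimension. It gives quadratic generators a positive breakdown point, at most $1/4$. For the Shannon generator, it leaves the breakdown point at zero on positive measures. On histograms, it turns a dimension-free bias into one that grows polynomially with the number of bins.

These results concern exact minimizers, and they do not analyze the iterative approximation scheme of [1]. Two questions remain.

**Open problem 1.** Which generators have positive breakdown point when the doubling assumption is dropped?

**Open problem 2.** Does the second total Jensen divergence defined in the appendix of [1], which fixes the point on the chord, have dimension-free bias on histograms?

## Appendix A. Proof of the characterization

### Proof of Theorem 2

Constants may depend on $F$ and $\alpha$.

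*Step 1: (R) is necessary.* Suppose that (R) fails. The ratio of the maximum to the minimum of $F$ on the sphere of radius $r$ is bounded for bounded $r$, because the Hessian at $0$ is positive definite. So this ratio tends to infinity along a sequence $r\to\infty$.

Apply the mean value theorem to $\log F$ along a great circle. This yields points $z\to\infty$ with $|z||\nabla F(z)|/F(z)\to\infty$. Put $y=z/\alpha$. Superlinearity and doubling give

$$\rho(y,0)\ge\frac{|y|}{2F(y)}\ge\frac{c|z|}{F(z)}.$$

By (2), $g(y,0)$ is unbounded. So the influence is unbounded, and $\epsilon^*(P)=0$ by Theorem 1(iv).

*Step 2: (R) bounds the influence.* Assume (R) from now on, and let $\Phi(r)=\max_{|x|\le r}F(x)$. Then $\Phi(r)/r$ is nondecreasing, and $\Phi(|x|)\le C_0F(x)$. Convexity and $F\ge0$ give

$$|\nabla F(x)|\le\Phi(2r)/r\le D\Phi(r)/r\qquad(|x|\le r).\tag{6}$$

Suppose that $r=|y|\ge2C_0(1+|x|)$. Then $F(x)\le\Phi(r)/(2C_0)\le F(y)/2$, so $R(y,x)\ge c\Phi(r)$. Using (6), we obtain

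$$\rho\le\frac{Cr}{\Phi(r)},\qquad|\nabla_xJ|\le\frac{C\Phi(r)}r,\qquad J\le C\Phi(r),\qquad|\nabla_x\rho|\le\frac1R+\frac{|y-x|N(x)}{R^2}\le\frac C{\Phi(r)}.$$

Thus $|g(y,x)|\le C$ in this range. Theorem 1(ii) covers the remaining $y$, so the influence is bounded. Moreover,

$$\mathrm{tJ}(y:0)-\mathrm{tJ}(y:x)\le C(1+|x|)\qquad\text{for all }x,y.\tag{7}$$

Indeed, if $|y|\ge2C_0(1+|x|)$, integrate $g$ along $[0,x]$. Otherwise use $\mathrm{tJ}(y:0)\le|y|/\beta$.

*Step 3: the cost to the inliers.* Fix $p$ and let $|x|\to\infty$. Then $\rho(p,x)\sim|x|/F(x)$. By (6) and (R), $J(p:x)=J(0:x)+o(F(x))$. By (1), $J(0:x)\asymp F(x)/2-F(x/2)$. Therefore

$$\frac{L_P(x)}{|x|}=k(x)+o(1),\qquad\text{where } k(x)=\frac{J(0:x)}{F(x)}\asymp\frac12-\frac{F(x/2)}{F(x)}.\tag{8}$$

If (G) holds, then $L_P(x)\ge c|x|$ for large $x$. By (7), the contaminated loss at $x$ then exceeds that at $0$ by at least

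$$(1-\epsilon)\big(c|x|-L_P(0)\big)-\epsilon C(1+|x|).$$

For all sufficiently small $\epsilon$, this is positive outside a ball that does not depend on $Y$. Hence $\epsilon^*(P)>0$.

*Step 4: (G) is necessary.* Fix $x\ne0$, and let $y=rx/|x|$ with $r\to\infty$. The chord from $x$ to $y$ is steeper than the chord from $0$ to $y$, and both slopes are positive. So $\rho(y,x)\le\rho(y,0)$. Convexity along the ray gives

$$\alpha\beta\big(J(y:0)-J(y:x)\big)=F(\alpha y+\beta x)-F(\alpha y)-\beta F(x)\ge\beta|x|\frac{F(\alpha y)}{\alpha r}-\beta F(x).$$

We have $\rho(y,x)\sim r/F(y)\to0$, and $F(\alpha y)\ge cF(y)$ by doubling. So for large $r$,

$$\mathrm{tJ}(y:0)-\mathrm{tJ}(y:x)\ge c|x|,$$

with $c$ independent of $x$.

If (G) fails, (8) gives points $x\to\infty$ with $L_P(x)=o(|x|)$. Let $K$ be compact and let $\epsilon>0$. With the outlier $y$ just constructed, (7) shows that the loss at $x$ minus the loss at any point of $K$ is at most $o(|x|)-\epsilon c|x|+C_K$. This is eventually negative, so $\epsilon$ is unsafe. ∎

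### Proof of Corollary 1

Let $F$ have degree $n$. For each unit vector $u$, the quotient $(F(ru)-F(0))/r$ increases to infinity, because the restriction of $F$ to a line is a strictly convex polynomial. By compactness this is uniform in $u$. So $F$ is superlinear, and we normalize it.

The polynomial $t\mapsto F(tx)$ lies between $0$ and $F(x)$ on $[0,1]$. By equivalence of norms on polynomials of degree at most $n$, its value at $2$ is at most $C_nF(x)$. So $F$ is doubling.

If the top-degree part is positive on the sphere, then (R) holds and $F(2x)/F(x)\to2^n>2$. Otherwise $F$ grows like $r^n$ in one direction and is $O(r^{n-1})$ in another, so (R) fails. Theorem 2 now applies. ∎

## Appendix B. Proof of the exact breakdown point

Write $y=x+ru$ with $|u|=1$. Put $q=u^\top Qu$, $\nu=Qu/q$ and $\gamma=2\langle\nu,x\rangle$. Then $J=qr^2/2$, and the chord has slope $q(r+\gamma)/2$. Hence

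$$\mathrm{tJ}(y:x)=\frac{r^2}{\sqrt{(r+\gamma)^2+4/q^2}}\ge\frac{r^2}{|r+\gamma|+b},\qquad b=\frac2{\lambda_{\min}(Q)}.\tag{9}$$

Since $\langle\nu,u\rangle=1$, we have $|\nu|\ge1$ and $|u+2\nu|^2=5+4|\nu|^2$. The Kantorovich inequality, with its equality case [13], states that $\max_u|\nu|^2=(\kappa+1)^2/(4\kappa)$. Therefore

$$\Lambda:=\max_u|u+2\nu|=\sqrt{7+\kappa+1/\kappa}.$$

In particular, $\Lambda\ge3$ and $\Lambda\ge1+|\nu|$.

For a fixed inlier $y=p$, we have $r+\gamma=2\langle\nu,p\rangle-r$. So (9) gives

$$L_P(x)=|x|+O(1).\tag{10}$$

*Upper bound.* Let $u_0$ attain $\Lambda$, with corresponding vector $\nu_0$, and let $y=\tau u_0$. Uniformly for bounded $x$, we have $r=\tau-\langle u_0,x\rangle+o(1)$ and $u\to u_0$. By (9),

$$\mathrm{tJ}(y:x)=r-\gamma+o(1)=\tau-\langle u_0+2\nu_0,x\rangle+o(1).$$

By (10) and Lemma 3, $\epsilon$ is unsafe whenever $\epsilon\Lambda>1-\epsilon$.

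*Lower bound.* We claim that, with $\xi=|x|$,

$$|y|-\mathrm{tJ}(y:x)\le\Lambda\xi+b\qquad\text{for all }x,y.\tag{11}$$

If $r\le|\nu|\xi$, then $|y|\le(1+|\nu|)\xi$ and the claim holds. Otherwise $r>\xi$ and $r>|\gamma|/2$, and there are two cases.

- If $\gamma\le2\xi$, then $|r+\gamma|\le r+2\xi$. So $\mathrm{tJ}(y:x)\ge r-2\xi-b$, while $|y|\le r+\xi$. The difference is at most $3\xi+b$.

- If $\gamma>2\xi$, put $a=\gamma+b$. Then
$$\mathrm{tJ}(y:x)\ge r-a+\frac{a^2}{r+a}\ge r-a+\frac{4\xi^2}{r+2\xi}\ge r-a+\frac{\xi^2}{2r}.$$
Also $|y|\le r+\langle u,x\rangle+\xi^2/(2r)$. The difference is at most $\langle u+2\nu,x\rangle+b$.

This proves (11). By (9), $\mathrm{tJ}(y:0)\le|y|$. So by (10) and (11), the contaminated loss at $x$ exceeds that at $0$ by at least $(1-\epsilon-\epsilon\Lambda)|x|-O(1)$, uniformly in $Y$. Thus every $\epsilon<1/(1+\Lambda)$ is safe. ∎

## Appendix C. Proof of the tight bias on histograms

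All constants in this appendix are universal. For histograms $x\ne p$, write $\Delta=x-p$ and $M_i=\max(p_i,x_i)$, and let $h$ be as in (4). Put

$$\delta=\|\Delta\|_1,\qquad\lambda=\sqrt d\,|\Delta|,\qquad W=(h^2\lambda)^{1/3},\qquad R=R(p,x).$$

Then $\delta\le\lambda$, and (5) gives $\delta\le2W$.

### The cost to the inlier

**Lemma 4.** For every $\eta\in(0,1]$ there is a constant $K_\eta$, independent of $d$, such that $R\le K_\eta\delta+\eta W$. Consequently $R\le CW$, and

$$\mathrm{tJS}(p,x)\ge\frac{h^2\lambda}{8\sqrt d\,R}\ge\frac{cW^2}{\sqrt d}.\tag{12}$$

*Proof.* Since $\sum_i\Delta_i=0$,

$$H(p)-H(x)=\sum_i\int_{p_i}^{x_i}\log(d\cdot s)\,\mathrm ds.$$

The mean of the $i$-th integrand lies between $\log(dM_i)-1$ and $\log(dM_i)$. Using also $|\Delta|\le\delta$, we get

$$R\le\sum_i|\Delta_i|\big(2+|\log(dM_i)|\big).$$

Choose $K_\eta$ so that $2+|\log s|\le K_\eta+\frac\eta3(s^{1/6}+s^{-1/3})$ for all $s>0$. Hölder's inequality with exponents $3,6,2$ gives

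$$\sum_i|\Delta_i|(dM_i)^{1/6}=\sum_i\Big(\frac{\Delta_i^2}{M_i}\Big)^{1/3}(d\Delta_i^2)^{1/6}M_i^{1/2}\le\sqrt2\,W,$$

$$\sum_i|\Delta_i|(dM_i)^{-1/3}=\sum_i\Big(\frac{\Delta_i^2}{M_i}\Big)^{1/3}(d\Delta_i^2)^{1/6}d^{-1/2}\le W.$$

This proves the first claim. Taking $\eta=1$ gives $R\le CW$, and (12) then follows from (4). ∎

### The gain of an outlier

Let $G_y(x)=\mathrm{tJS}(y,p)-\mathrm{tJS}(y,x)$. Then $G_y\le1$ and $G_p\le0$. For $y\ne p$, write

$$G_y(x)=\rho(y,x)\big(\mathrm{JS}(y,p)-\mathrm{JS}(y,x)\big)+\mathrm{JS}(y,p)\big(\rho(y,p)-\rho(y,x)\big).\tag{13}$$

By (3), (4) and the first inequality of Lemma 1(b), which also holds on the boundary,

$$G_y(x)\le2h+\frac{2\,\mathrm{JS}(y,p)}{R(y,p)}\,R\le2h+\sqrt d\,R.\tag{14}$$

The last step uses $\mathrm{JS}(y,p)\le\frac12\|y-p\|_1\le\frac12\sqrt d\,R(y,p)$.

### Upper bounds

Let $x\ne p$ be a centroid. Comparing its loss with that of $p$ gives

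$$\mathrm{tJS}(p,x)\le2\epsilon\sup_yG_y(x).$$

From $G_y\le1$ and (12), we get $\delta\le2W\le C\epsilon^{1/2}d^{1/4}$. Next we use (14), in two cases.

- If $h\le\sqrt d\,R$, then $W^2/\sqrt d\le C\epsilon\sqrt d\,R\le C\epsilon\sqrt d\,W$. So $\delta\le C\epsilon d$.

- If $h>\sqrt d\,R$, then the first inequality in (12) gives $h\lambda/8\le\mathrm{tJS}(p,x)\le6\epsilon h$. So $\delta\le\lambda\le48\epsilon$.

Together with $\delta\le2$, this proves the upper bound on $b_d(\epsilon)$.

For an ordinary centroid $x$, the same comparison and (3) give $\mathrm{JS}(p,x)\le4\epsilon\sqrt{\mathrm{JS}(p,x)}$. By (4) and (5), $\delta\le4\sqrt{\mathrm{JS}(p,x)}\le16\epsilon$.

### Lower bound

Let $t_0\le\frac14$ be a constant to be fixed at the end. No other constant will depend on it. Let $d\ge t_0^{-2}$, and assume first that $\epsilon\le t_0^2/\sqrt d$. Put

$$\sigma=\min\{\epsilon^{1/2}d^{1/4},\ \epsilon d\},\qquad t=\max\{\epsilon^{1/2}d^{1/4},\ d^{-1/2}\}.$$

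Then $\sigma\le t\le t_0$ and $\sigma t=\epsilon\sqrt d$.

*The data.* Let $n=\lfloor d/2\rfloor-1$. Let $v\in\{0,\pm1\}^d$ have $n$ entries equal to $+1$, $n$ entries equal to $-1$, and $v_1=v_2=0$. With $e_j$ the standard basis vectors, define for $j\in\{1,2\}$ and $|a|\le\frac34$

$$q_j(a)=te_j+\frac{1-t}d(\mathbf 1+av).$$

There is a number $H_0$, independent of $j$ and $a$, such that

$$H(q_j(a))=H_0-(1-t)\frac nd\psi(a).$$

Take the inlier $p=q_1(\frac12)$ and the outlier $y=q_2(-\frac12-t)$. The function $\psi$ is even, $\psi'\asymp1$ on $[\frac14,\frac34]$, and $t^2\ge1/d$. Therefore

$$H(p)-H(y)\asymp t,\qquad t\le|y-p|\le Ct,\qquad\|y-p\|_1\ge c.$$

By (4) and (5), $\mathrm{JS}(y,p)\ge c$.

*A test point.* For $\theta\in(0,1]$, let $x=q_1(\frac12-\theta\sigma)$. Then $H(x)-H(p)\asymp\theta\sigma$. Each coordinate of $x$ lies between those of $y$ and $p$. Hence $|y-x|\le|y-p|$. Also $\mathrm{JS}(y,x)\le\mathrm{JS}(y,p)$, because each summand of $\mathrm{JS}(y,\cdot)$ is convex and minimized at $y_i$.

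The chord slope $s_0=(H(p)-H(y))/|y-p|$ is of order $1$, and

$$\frac{H(x)-H(y)}{|y-x|}\ge s_0+\frac{c\,\theta\sigma}t.$$

As a function of the slope $s$, we have $\rho=(1+s^2)^{-1/2}$. Since $\theta\sigma/t\le1$, it follows that $\rho(y,p)-\rho(y,x)\ge c\theta\sigma/t$. By (13), $G_y(x)\ge c\theta\sigma/t$.

On the inlier side, every $p_i$ is at least $1/(4d)$, and $|p-x|\le\theta\sigma/\sqrt d$. So $\mathrm{JS}(p,x)\le C\theta^2\sigma^2$ and $\rho(p,x)\le C/\sqrt d$. Because $\epsilon/t=\sigma/\sqrt d$, the change in loss from $p$ to $x$ satisfies

$$(1-\epsilon)\,\mathrm{tJS}(p,x)-\epsilon G_y(x)\le(C\theta^2-c\theta)\frac{\sigma^2}{\sqrt d}.$$

Fix $\theta$ small enough that the right-hand side is at most $-c\sigma^2/\sqrt d$.

*Every centroid is far from $p$.* A centroid $\bar x$ does at least as well as the test point, so $\bar x\ne p$. Let $\delta,h,\lambda,W,R$ now refer to the pair $(p,\bar x)$. By (12), there is a universal $c_1>0$ with

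$$c_1(\sigma^2+W^2)\le\epsilon\sqrt d\,G_y(\bar x)=\sigma t\,G_y(\bar x).$$

Since $M_i\ge1/(4d)$, we have $h\le2\lambda$, and hence $h\le2W$. The first inequality in (14), the bound $R(y,p)\ge t$ and Lemma 4 give

$$t\,G_y(\bar x)\le2th+2R\le2K_\eta\delta+(4t_0+2\eta)W.$$

Fix $t_0$ and $\eta$ so that $4t_0+2\eta\le c_1$. Using $\sigma W\le(\sigma^2+W^2)/2$, we conclude that

$$\delta\ge\frac{c_1}{4K_\eta}\,\sigma.$$

This is the lower bound for $\epsilon\le t_0^2/\sqrt d$. At $\epsilon=t_0^2/\sqrt d$ we have $\sigma=t_0$, a constant. Finally, $b_d$ is nondecreasing in $\epsilon$, because $Y$ may put part of its mass on $p$. The bound therefore extends to all $\epsilon\le\frac12$. ∎

## References

[1] F. Nielsen and R. Nock, "Total Jensen divergences: Definition, properties and k-means++ clustering," arXiv:1309.7109, 2013. Conference version in *Proc. ICASSP*, 2015, pp. 2016–2020.

[2] F. Nielsen and S. Boltz, "The Burbea-Rao and Bhattacharyya centroids," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

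[3] F. R. Hampel, E. M. Ronchetti, P. J. Rousseeuw and W. A. Stahel, *Robust Statistics: The Approach Based on Influence Functions*. Wiley, 1986.

[4] P. J. Huber, "Robust estimation of a location parameter," *Ann. Math. Statist.*, vol. 35, 1964.

[5] B. C. Vemuri, M. Liu, S. Amari and F. Nielsen, "Total Bregman divergence and its applications to DTI analysis," *IEEE Trans. Med. Imaging*, vol. 30, 2011.

[6] R. Nock, F. Nielsen and S. Amari, "On conformal divergences and their population minimizers," *IEEE Trans. Inf. Theory*, vol. 62, 2016. arXiv:1311.5125.

[7] X. Hua, Y. Ono, L. Peng, Y. Cheng and H. Wang, "Target detection within nonhomogeneous clutter via total Bregman divergence-based matrix information geometry detectors," arXiv:2012.13861.

[8] Y. Ono and L. Peng, "Towards a median signal detector through the total Bregman divergence and its robustness analysis," arXiv:2205.04156.

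[9] X. Hua, H. Fan, Y. Cheng, H. Wang and Y. Qin, "Information geometry for radar target detection with total Jensen–Bregman divergence," *Entropy*, vol. 20, 2018.

[10] M. A. Krasnosel'skii and Ya. B. Rutickii, *Convex Functions and Orlicz Spaces*. Noordhoff, 1961.

[11] D. M. Endres and J. E. Schindelin, "A new metric for probability distributions," *IEEE Trans. Inf. Theory*, vol. 49, 2003.

[12] F. Topsøe, "Some inequalities for information divergence and related measures of discrimination," *IEEE Trans. Inf. Theory*, vol. 46, 2000.

[13] R. A. Horn and C. R. Johnson, *Matrix Analysis*, 2nd ed. Cambridge University Press, 2013.
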